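# SHADOW PRICES BEYOND LIGHT TRAFFIC: A CRITICAL EXPONENT FOR CIRCUIT-SWITCHED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can one circuit be worth, and can its worth be found locally? Kelly showed that, under a light traffic condition, the implied costs of the Erlang fixed-point approximation are bounded independently of the size of the network. We determine what can happen when the condition fails, both in the approximation and in the exact stochastic model. For the exact model we assume fixed and sufficiently diverse routing, bounded route lengths and capacities, and link loads bounded above and below. The answer is given by an explicit exponent $p^*>2$. If $2\le p<p^*$, then with bounded revenues every shadow price in a network of $K$ links is $O(K^{1/p})$, and a local iteration approximates the prices in $p$th mean. If $p>p^*$, there are networks in which removing one circuit *raises* the mean number of calls in progress by at least $K^{1/p}$, and in which no local rule approximates the prices in $p$th mean.

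LOSS NETWORKS; IMPLIED COSTS; DIVERSE ROUTING; DECENTRALIZATION

## 1. Introduction

Take a network with links $k=1,\dots,K$ of capacities $C_k$. A route $r$ is a non-empty set of links, and is offered Poisson traffic at rate $\nu_r>0$. Every link lies on some route. A call holds one circuit on each link of its route for a period of unit mean, and is lost if any of these links is full. Let $n_r$ be the number of calls on route $r$, and put $N_k=\sum_{r\ni k}n_r$. The stationary distribution is
$$\pi(n)=G(\nu)^{-1}\prod_r \nu_r^{n_r}/n_r!\qquad\text{on }\Omega=\{n:N_k\le C_k\text{ for all }k\}.$$
If a call on route $r$ earns $w_r$, the rate of return is $W^*(C)=\mathbb E\sum_r w_rn_r$. The *exact shadow price* of link $k$ is
$$c_k^*=W^*(C)-W^*(C-e_k).$$

Kelly [5] proposed a local method for estimating these prices. Let $\lambda_r$ be the traffic carried on route $r$, let $y_k=\sum_{r\ni k}\lambda_r$, and let $E$ denote Erlang's formula. Define $\rho_k$ and $\delta_k$ by
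$$y_k=\rho_k[1-E(\rho_k,C_k)],\qquad \delta_k=\rho_k[E(\rho_k,C_k-1)-E(\rho_k,C_k)].$$
The quantity $\delta_k$ rises continuously from 0 to 1 with the load. Writing $r-k$ for $r\setminus\{k\}$, the *implied costs* solve $c=f(c)$, where
$$f_k(x)=\delta_k\sum_{r\ni k}\frac{\lambda_r}{y_k}\Big(w_r-\sum_{j\in r-k}x_j\Big).\tag{1.1}$$
This is Equation (1.5) of [5] if $\lambda$ comes from the Erlang fixed point, and Equation (5.7) of [5] if $\lambda_r=\mathbb En_r$. We make the second choice unless we say otherwise.

Suppose throughout that routes have at most $\ell$ links, where $\ell\ge2$, and that $\delta_k\le\delta<1$ for all $k$. The light traffic condition of [5] then holds whenever
$$(\ell-1)\delta<1.\tag{1.2}$$
Theorem 4.1 of [5] shows that in light traffic $c$ is bounded independently of $K$. In heavier traffic it gives no bound, and the damping it prescribes for solving $c=f(c)$ depends on $K$. Kelly raises the possibility of influence over long distances, and asks how $c$ is related to $c^*$.

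We shall show that these matters are governed by one number. Put $\kappa=\delta^{-1}-1$ and
$$p^*=\min\frac{\log H}{\log g},\qquad H=\frac{bg\,(b+\kappa-ag)}{a\,(b-(a+\kappa)g)}.\tag{1.3}$$
The minimum is over positive integers $a,b$ with $a+b=\ell$ and real $g$ with $1<g<b/(a+\kappa)$. This range is empty exactly when $(\ell-1)\delta\le1$, and then $p^*=\infty$. Otherwise the minimum is attained, since the ratio diverges at both ends of the range of $g$. It exceeds 2, since $H>g^2$ reduces to $(b-ag)^2+\kappa(b+ag^2)>0$. For three-link routes $p^*$ is about $14.4$ at $\delta=2/3$ and about $4.2$ at $\delta=0.9$.

For vectors indexed by links and by routes write
$$\|x\|_p^p=K^{-1}\sum_k y_k|x_k|^p,\qquad \|w\|_p^p=K^{-1}\sum_r\lambda_r|w_r|^p.$$
In Section 2 we prove that $\|c\|_p\le M\|w\|_p$ for $2\le p<p^*$, and that a damped iteration converges geometrically in this norm. Neither $M$, the damping nor the rate depends on $K$.

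Our main results concern the exact prices, in networks satisfying
$$C_k\le V,\qquad V^{-1}\le\sum_{r\ni k}\nu_r\le V,\qquad \sum_{r\ni j,k}\nu_r\le\varepsilon\quad(j\ne k).\tag{1.4}$$
The last inequality says that routing is diverse. No symmetry is assumed, and $K$ may be arbitrarily large compared with $1/\varepsilon$. Let $\Psi(K,\varepsilon)$ be the supremum of $|c_k^*|$ over such networks with at most $K$ links, and over revenues with $|w_r|\le1$. Theorems 4.5 and 5.2 together show that, for each sufficiently large fixed $V$,
$$\lim_{\varepsilon\to0}\ \limsup_{K\to\infty}\frac{\log\Psi(K,\varepsilon)}{\log K}=\frac1{p^*}.\tag{1.5}$$
The examples for the lower bound have unit revenues and any prescribed common capacity, and they produce large prices of both signs. They also show that, for $p>p^*$, no rule using only nearby revenues can estimate the prices in $p$th mean. Thus the constant 1 in (1.2) cannot be raised, and the failure beyond it cannot be repaired by a better approximation or a better local algorithm.

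Section 3 collects estimates for the distribution $\pi$. Section 4 deduces that $c^*$ nearly satisfies (1.1), for values of $p$ extending a little beyond $p^*$. This gives the upper bound, and is also the tool with which the examples of Section 5 are analysed.

Diverse routing limits were studied by Whitt [10] and by Ziedins and Kelly [11], and Hunt [4] examined the accuracy of implied costs in particular limiting regimes. For a survey, including phase transitions in loss networks, see [6]. With unit capacities the model is a random hypergraph matching. Song, Yin and Zhao [9] proved decay of correlations up to the uniqueness threshold of the regular hypertree, which tends to $(\ell-1)\delta=1$ as the degree grows. Lee [7] used the instability of the tree recursion to disprove a conjecture of Kahn. Amplification along a tree is therefore a known effect. However, a regular tree with overlap $\varepsilon$ grows by a factor of order $1/\varepsilon$ at each level, and so contributes only the exponent 0 to (1.5). The new points here are amplification at a rate that survives as $\varepsilon\to0$, and a matching bound for every topology.

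Several of our tools are borrowed. Lemma 3.1 is an instance of the Bochner method of Boudou et al. [1], and is close to the criterion of Chen et al. [2]. The gradual exposure of calls in Lemma 3.2 is a localization scheme in the sense of Chen and Eldan [3]. The separable state-dependent costs of Section 4 go back to Ott and Krishnan [8].

## 2. The cost relation in $p$th mean

In this section $\lambda_r>0$ and $\delta_k\in(0,\delta]$ are arbitrary, and (1.4) is not needed. Define
$$\bar w_k=\sum_{r\ni k}\frac{\lambda_r}{y_k}w_r,\qquad(\Pi x)_k=\sum_{r\ni k}\frac{\lambda_r}{y_k}\sum_{j\in r-k}x_j,\qquad (Bx)_k=\frac{x_k}{\delta_k}+(\Pi x)_k.$$
The cost relation becomes $Bc=\bar w$. By convexity, $\|\bar w\|_p\le\ell^{1/p}\|w\|_p$ and $\|\Pi x\|_p\le(\ell-1)\|x\|_p$. Write $x^{\langle s\rangle}=|x|^s\operatorname{sgn}x$, and for $p\ge2$ let
$$\mu(p)=\max_{x\in\mathbb R^\ell\setminus\{0\}}\frac{-\big(\sum_i x_i\big)\big(\sum_i x_i^{\langle p-1\rangle}\big)}{\sum_i|x_i|^p}.$$
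This function is continuous and non-negative, and $\mu(2)=0$.

**Lemma 2.1.** *If $2\le p<p^*$ then $\mu(p)<\kappa$.*

*Proof.* Suppose that $\mu=\mu(p)\ge\kappa$, so that $s=p-2>0$. Put $S=\sum x_i$ and $T=\sum x_i^{\langle p-1\rangle}$. The function $Q=ST+\mu\sum|x_i|^p$ is non-negative and vanishes at a maximizer $x$. Multiply $x$ by a real constant so that $(p-1)S=-\mu p$. Then $T>0$, and the vanishing of the gradient of $Q$ gives
$$|x_i|^s(1-x_i)=T/(\mu p),\qquad i=1,\dots,\ell.\tag{2.1}$$
Hence no coordinate is zero and the negative coordinates are equal. Both signs occur, since $S<0<T$.

Suppose there are two distinct positive coordinates $x_1<x_2$. By (2.1) they lie in $(0,1)$, on either side of $x_*=s/(s+1)$. The function $t\mapsto st+\log(1-e^t)$ has a concave derivative, and takes equal values at $\log x_1$ and $\log x_2$. By Jensen's inequality its derivative at the midpoint is non-negative, so $\sqrt{x_1x_2}\le x_*$. In the direction $(1-x_1,\,x_2-1,\,0,\dots,0)$ the first derivative of $T$ vanishes, and the second derivative of $Q$ is
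$$(s+1)T\sum_{i=1}^2(1-x_i)\Big(1-\frac{x_*}{x_i}\Big)<(s+1)T(1-x_1)\Big(2-\frac{x_*}{x_1}-\frac{x_*}{x_2}\Big)\le0.$$
This contradicts the minimality of $Q$ at $x$.

After rescaling, therefore, $x$ has $a$ coordinates equal to 1 and $b=\ell-a$ equal to $-1/g$. Here $g>1$ by (2.1), and $b>ag$ because $S<0$. The inequality $\mu\ge\kappa$ now reads
$$a(\kappa+a-b/g)+bg^{-p}(\kappa+b-ag)\le0.$$
It forces $g<b/(a+\kappa)$ and $g^p\ge H$. Hence $p\ge p^*$. ∎

For any vector $x$, grouping terms by routes gives
$$\begin{aligned}\sum_k y_kx_k^{\langle p-1\rangle}(Bx)_k&=\sum_r\lambda_r\Big[\sum_{k\in r}(\delta_k^{-1}-1)|x_k|^p+\sum_{j\in r}x_j\sum_{k\in r}x_k^{\langle p-1\rangle}\Big]\\&\ge\sum_k y_k\big(\delta_k^{-1}-1-\mu(p)\big)|x_k|^p.\end{aligned}\tag{2.2}$$

**Theorem 2.2.** *Let $2\le p<p^*$.*

(i) *For every $x$, $\|x\|_p\le(\kappa-\mu(p))^{-1}\|Bx\|_p$. In particular $\|c\|_p\le\ell^{1/p}(\kappa-\mu(p))^{-1}\|w\|_p$.*

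(ii) *There are $\alpha,\theta\in(0,1)$ and $M$, depending only on $\ell,\delta,p$, such that the iterates $c^{(0)}=0$, $c^{(m+1)}=(1-\alpha)c^{(m)}+\alpha f(c^{(m)})$ satisfy $\|c^{(m)}-c\|_p\le M\theta^m\|w\|_p$.*

*Proof.* Part (i) follows from (2.2), Lemma 2.1 and Hölder's inequality.

For (ii), let $\|\cdot\|'$ be the norm $\|\cdot\|_p$ with $y_k$ replaced by $y_k/\delta_k$. Then $\|x\|_p\le\|x\|'$ and $\|(\delta_kx_k)_k\|'\le\|x\|_p$. One iteration replaces the error $x$ by $x-\alpha z$, where $z_k=\delta_k(Bx)_k$ and $\|z\|'\le\ell\|x\|'$. Since $\delta_k^{-1}-1-\mu\ge\delta(\kappa-\mu)/\delta_k$, Taylor's theorem and (2.2) give
$$(\|x-\alpha z\|')^p\le\big[1-p\delta(\kappa-\mu)\alpha+M\alpha^2\big](\|x\|')^p.$$
This is a contraction for small $\alpha$. The initial error is $\|c\|'\le\|\bar w-\Pi c\|_p\le M\|w\|_p$. ∎

## 3. Estimates for the stationary distribution

From now on assume (1.4) with $\varepsilon\le\ell^{-2}$, and put $\eta=\varepsilon^{1/4}$. In this section $M$ denotes a constant depending only on $\ell$ and $V$, which may change from line to line. A *subnetwork* is obtained by lowering rates or capacities, possibly to zero. Since $\pi$ is insensitive to the holding-time distributions, we take them to be exponential.

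Let $I_k$ and $J_k$ be the indicators of $\{N_k<C_k\}$ and $\{N_k=C_k-1\}$. Let $\pi_k$ be the Poisson law of parameter $\rho_k$ truncated at $C_k$, and put $q_k=1-E(\rho_k,C_k)$. For a set $S$ of links write $I_S=\prod_{k\in S}I_k$, $q_S=\prod_{k\in S}q_k$ and $\Omega_S=\{I_S=1\}$.

Given the calls on routes disjoint from $S$, the probability that there are no other calls is at least $e^{-|S|V}$. Hence, in any subnetwork,
$$\mathbb EI_r\ge e^{-\ell V}\quad\text{unless }I_r\equiv0.\tag{3.1}$$
In the original network it follows that $\lambda_r=\nu_r\mathbb EI_r$ lies between $\nu_r/M$ and $\nu_r$, and that $y_k\le C_k(1-e^{-V})$. Thus $y_k$, $\rho_k$, $q_k$ and the point masses of $\pi_k$ all lie in $[M^{-1},M]$.

Let $\mathcal L$ be the generator of the network. Let $\mathcal L_S$ be the generator, on $\Omega_S$, of the network with one circuit removed from each link of $S$. Put $\nabla_rF(n)=F(n+e_r)-F(n)$ and
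$$\mathcal E(F,F')=-\mathbb E[F\mathcal LF']=\sum_r\nu_r\mathbb E[I_r\nabla_rF\,\nabla_rF'].$$
Write $\mathcal E(F)=\mathcal E(F,F)$, $\|F\|^2=\mathbb EF^2$ and $[F]^2=\|F\|^2+\mathcal E(F)$. Let $\mathcal E^i$ be the part of $\mathcal E$ contributed by routes through link $i$. Since $\sum_i\mathcal E^i(F)\le\ell\,\mathcal E(F)$, any functions $F_j$ satisfy
$$\sum_r\nu_r\sum_{j\in r}\sum_{i\in r-j}\mathcal E^i(F_j)\le\ell\varepsilon\sum_j\mathcal E(F_j).\tag{3.2}$$

For a function $\Phi$ put
$$u_r=I_r\nabla_r\Phi,\qquad Z_k=J_k\sum_{r\ni k}\nu_ru_r,\qquad\chi_{rr'}=\Big(\sum_{k\in r\cap r'}J_k-1\Big)^+.$$
Adding a call on $r$ closes an open route $r'$ precisely when $J_k=1$ for some $k\in r\cap r'$. The indicator of this condition is $\sum_{k\in r\cap r'}J_k-\chi_{rr'}$. Comparing $\mathcal L\Phi$ at $n$ and at $n+e_r$, we obtain on $\Omega_r$
$$-\nabla_r\mathcal L\Phi=(1-\mathcal L_r)u_r+\sum_{k\in r}Z_k-\sum_{r'}\nu_{r'}\chi_{rr'}u_{r'}.\tag{3.3}$$
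The kernel $\chi$ is symmetric and $\chi_{rr'}\le\binom{|r\cap r'|}2$, so
$$\sum_{r'}\nu_{r'}\chi_{rr'}\le\tfrac12\ell^2\varepsilon.\tag{3.4}$$

**Lemma 3.1.** *In every subnetwork, $\operatorname{Var}F\le2\mathcal E(F)$.*

*Proof.* Let $\Phi$ be a non-constant eigenfunction of $-\mathcal L$, with eigenvalue $s$. Multiply (3.3) by $\nu_ru_r$, sum over $r$ and take expectations. Since $-\mathcal L_r$ is non-negative, (3.4) gives
$$s\,\mathcal E(\Phi)\ge\mathcal E(\Phi)+\sum_k\|Z_k\|^2-\tfrac12\ell^2\varepsilon\,\mathcal E(\Phi).$$
Hence $s\ge\frac12$. ∎

Let $\mathbb E_i$ denote expectation conditional on the calls that do not use link $i$. The conditional law is that of a subnetwork, so
$$\|F-\mathbb E_iF\|^2\le2\mathcal E^i(F).\tag{3.5}$$

We shall need to control fluctuations even when they are weighted by a function concentrated on rare states. Let $\operatorname{Lip}F$ be the least $L$ such that, at every state, $\sum_r\nu_rI_r(\nabla_rF)^2\le L^2$ and $\max_rI_r|\nabla_rF|\le L$.

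**Lemma 3.2.** *For all $F,\phi,\psi$, we have $|\operatorname{Cov}(F,\phi\psi)|\le M(\operatorname{Lip}F)[\phi][\psi]$.*

*Proof.* By polarization we may take $\psi=\phi$. For $0<s\le1$ consider the subnetworks with rates $s\nu$ and arbitrary lower capacities. In each, define $\operatorname{Lip}$ and $[\,\cdot\,]$ using its own law and indicators but the *unscaled* coefficients $\nu_r$. Let $\beta(s)$ be the least constant for which the inequality holds in all of them. The function $\beta$ is lower semicontinuous. It is bounded, because the oscillation of $F$ is at most $2(\operatorname{Lip}F)\sum_kC_k$.

Fix such a subnetwork, and let $\operatorname{Lip}F=1$. Give the calls independent uniform labels in $[0,s]$ and expose them in order of label. Let $\mathbb E^t$ denote expectation given what has been exposed by time $t$. The unexposed calls then form a subnetwork with rates $(s-t)\nu$. A call on $r$ is exposed at rate $\nu_r\mathbb E^tI_r$. When this happens, the martingale $\mathbb E^tY$ jumps by an amount $D_rY$, where
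$$(\mathbb E^tI_r)D_rY=\mathbb E^t[I_r\nabla_rY]+\operatorname{Cov}^t(I_r,Y)=\frac{\operatorname{Cov}^t(n_r,Y)}{(s-t)\nu_r}.\tag{3.6}$$
The first equality holds because the new conditional mean is $\mathbb E^t[I_rY(\cdot+e_r)]/\mathbb E^tI_r$. The second is detailed balance.

Put $d_r=D_rF$, with $d_r=0$ if $\mathbb E^tI_r=0$, and put $F_t=\sum_r\nu_rd_rI_r$. The covariance of the terminal values of two such martingales is the expected sum of the products of their jumps. Thus
$$\operatorname{Cov}(F,Y)=\int_0^s\mathbb E\Big[\sum_r\nu_rd_rI_r\nabla_rY+\operatorname{Cov}^t(F_t,Y)\Big]dt.\tag{3.7}$$

Let $\sigma^2=\sum_r\nu_r(\mathbb E^tI_r)d_r^2$. By (3.6) and Lemma 3.1,
$$(s-t)\sigma^2=\operatorname{Cov}^t\Big(\sum_rd_rn_r,F\Big)\le2(s-t)\sigma.$$
So $\sigma\le2$, and (3.1) gives $\sum_r\nu_rd_r^2\le M$. Also $|d_r|\le M$, by the first equality in (3.6), since $\operatorname{Var}^tF\le2$. Finally
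$$(\nabla_{r'}F_t)^2\le\ell V\sum_{r:\,r\cap r'\ne\emptyset}\nu_rd_r^2,$$
so $\operatorname{Lip}F_t\le M$.

Take $Y=\phi^2$ in (3.7) and use $\nabla_r(\phi^2)=2\phi\nabla_r\phi+(\nabla_r\phi)^2$. The two terms of the integrand are at most $M[\phi]^2$ and $M\beta(s-t)[\phi]^2$ in modulus. Hence $\beta(s)\le M+M\int_0^s\beta(t)\,dt$, and Gronwall's inequality gives $\beta(1)\le M$. ∎

Let $R_k=\sum_{r\ni k}\nu_rI_{r-k}$ be the instantaneous traffic offered to link $k$.

**Lemma 3.3.** (i) *For any $\phi$, and any function $h$ of $N_k$ with $|h|\le1$,*
$$\|(R_k-\rho_k)\phi\|\le M\eta[\phi],\qquad\|(\mathbb E_kh-\pi_kh)\phi\|\le M\eta[\phi].$$

(ii) *If $|S|\le\ell$ then, for any $\phi$ and $v$,*
$$|\mathbb E[\phi v(I_S-q_S)]|\le M\eta[\phi]\|v\|+M\sum_{i\in S}\Big(\mathcal E^i(\phi)^{1/2}\|v\|+\|\phi\|\,\mathcal E^i(v)^{1/2}\Big).$$
*In particular $|\mathbb EI_S-q_S|\le M\eta$.*

*Proof.* We have $I_r|\nabla_rR_k|\le\ell\varepsilon$ and $\sum_r\nu_rI_r|\nabla_rR_k|\le\ell V^2$. Thus $\operatorname{Lip}R_k\le M\eta^2$. The function $\psi=(R_k-\mathbb ER_k)\phi$ satisfies $[\psi]\le M[\phi]$, and Lemma 3.2 gives
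$$\|(R_k-\mathbb ER_k)\phi\|^2=\operatorname{Cov}(R_k,\phi\psi)\le M\eta^2[\phi]^2.\tag{3.8}$$

Changing the calls that use link $k$ alters $R_k$ by at most $M\varepsilon$. By detailed balance,
$$(m+1)\,\mathbb E_k1_{\{N_k=m+1\}}=\mathbb E_k[R_k1_{\{N_k=m\}}],\qquad m<C_k.$$
The conditional law of $N_k$ is therefore within $M\varepsilon$ of the truncated Poisson law with parameter $R_k$. Take means and use (3.8) with $\phi=1$. This shows that $y_k$ is within $M\eta$ of the truncated Poisson mean at parameter $\mathbb ER_k$. That mean has a continuous positive derivative on $[0,\infty)$, so $|\mathbb ER_k-\rho_k|\le M\eta$. The first bound in (i) follows. So does the second, since $|\mathbb E_kh-\pi_kh|\le M(\varepsilon+|R_k-\rho_k|)$.

For (ii), replace the factors $I_i$ by $q_i$ one at a time. It suffices to bound $\mathbb E[Fv(I_i-q_i)]$, where $F=\phi I_{S'}$ and $S'\subset S-i$. Replacing $q_i$ by $\mathbb E_iI_i$ costs at most $M\eta[\phi]\|v\|$, by (i). Since $I_i-\mathbb E_iI_i$ is orthogonal to $(\mathbb E_iF)(\mathbb E_iv)$, what remains is at most
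$$\|F-\mathbb E_iF\|\,\|v\|+\|F\|\,\|v-\mathbb E_iv\|.$$
Now use (3.5) and $\mathcal E^i(F)\le2\mathcal E^i(\phi)+2\ell\varepsilon\|\phi\|^2$. ∎

## 4. Upper bounds for the exact prices

Let $\Phi$ solve $-\mathcal L\Phi=\sum_rw_rn_r-W^*$, and define $u_r$ and $Z_k$ as above. The left-hand side of (3.3) is then $w_r$. Define the state-dependent cost $v_k$ by
$$(1-\mathcal L_k)v_k=Z_k\ \text{ on }\Omega_k,\qquad v_k=0\ \text{ elsewhere}.$$
Removing a circuit from link $k$ amounts to conditioning on $I_k=1$. Also $\operatorname{Cov}(I_k,\sum w_rn_r)=\mathcal E(I_k,\Phi)=-\mathbb EZ_k=-\mathbb Ev_k$. Hence
$$c_k^*=\mathbb Ev_k/\mathbb EI_k.\tag{4.1}$$

Extend $\|\cdot\|_p$ to families of functions on $\Omega$ by taking the expectation of the $p$th power. For two such families write $X\simeq Y$ if $X-Y=T(u,w)$ for a linear map $T$ with the following properties. It is defined for *all* vectors $w$ and *all* families $u$ with $u_r$ supported on $\Omega_r$. Its norm is at most $M\eta$ for $p=2$ and at most $M$ for $p=\infty$. By the Riesz–Thorin theorem, $X\simeq Y$ implies
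$$\|X-Y\|_p\le M\eta^{2/p}(\|u\|_p+\|w\|_p),\qquad2\le p<\infty.\tag{4.2}$$
The relation $\simeq$ is preserved by linear maps of norm at most $M$ for $p=2$ and $p=\infty$. Every error term below is built from resolvents of Markov generators, conditional expectations, bounded multipliers and sums of bounded total weight. Its bound for $p=\infty$ is therefore immediate, and we check only $p=2$.

On $\Omega_k$ we have $\mathcal Lv_k=\mathcal L_kv_k-J_kR_kv_k$. It follows, for arbitrary $u$, that
$$\sum_k[v_k]^2\le M\sum_k\|Z_k\|^2\le MK\|u\|_2^2,\tag{4.3}$$
$$(1-\mathcal L)v_k=J_k\sum_{r\ni k}\nu_rI_r(u_r+v_k)\quad\text{on }\Omega_k.\tag{4.4}$$

**Lemma 4.1.** $u_r\simeq I_r\big(w_r-\sum_{j\in r}v_j\big)$.

*Proof.* By (3.3), on $\Omega_r$,
$$(1-\mathcal L_r)\Big(u_r-w_r+\sum_{j\in r}v_j\Big)=\sum_{r'}\nu_{r'}\chi_{rr'}u_{r'}+\sum_{j\in r}(\mathcal L_j-\mathcal L_r)v_j.$$
The resolvent $(1-\mathcal L_r)^{-1}$ is a contraction. The first term on the right has norm at most $M\varepsilon\|u\|_2$, by (3.4). At each state, $(\mathcal L_j-\mathcal L_r)v_j$ is a sum of terms $\nu_{r'}I_{r'}\nabla_{r'}v_j$ over certain routes $r'$ meeting $r-j$. Its squared norm is thus at most $M\sum_{i\in r-j}\mathcal E^i(v_j)$. Apply (3.2) and (4.3). ∎

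Let $\mathcal K_kF$ be the function $\psi$ that vanishes off $\Omega_k$ and solves $(1-\mathcal L)\psi=F$ on $\Omega_k$. The operator $\mathcal K_k$ is self-adjoint, contracts the supremum norm, and satisfies $[\mathcal K_kF]\le\|F\|$. Put
$$x_k=\mathbb E_kv_k/q_k,\qquad U_k=\bar w_k-(\Pi x)_k.$$

**Lemma 4.2.** $v_k\simeq\rho_k\mathcal K_k(J_kU_k)$.

*Proof.* By Lemma 3.3, $\rho_k\lambda_r/y_k=\lambda_r/q_k$ differs from $\nu_rq_{r-k}$ by at most $M\eta\nu_r$. In view of (4.4) and Lemma 4.1, it is enough to show that $X\simeq0$, where
$$X_k=\mathcal K_k\Big(J_k\sum_{r\ni k}\nu_r\Big[(I_{r-k}-q_{r-k})w_r-\sum_{j\in r-k}(I_{r-k}v_j-q_{r-k}x_j)\Big]\Big).$$
Pair $X_k$ with an arbitrary function $F_k$. This pairs the sum over $r$ with $\phi_k=J_k\mathcal K_kF_k$, and $[\phi_k]\le M\|F_k\|$. With $S=r\setminus\{j,k\}$,
$$I_{r-k}v_j-q_{r-k}x_j=(I_S-q_S)v_j+q_S(v_j-\mathbb E_jv_j).$$
Lemma 3.3(ii) applies to the first term here, and also to the term containing $w_r$. For the second term, (3.5) gives
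$$|\mathbb E[\phi_k(v_j-\mathbb E_jv_j)]|\le(2\mathcal E^j(\phi_k))^{1/2}\|v_j\|.$$
Sum over $k$, $r$ and $j$ by the Cauchy–Schwarz inequality, applying (3.2) to both $(\phi_k)$ and $(v_j)$. With (4.3) this gives
$$\Big|\sum_k\mathbb E[F_kX_k]\Big|\le M\eta K\|F\|_2(\|u\|_2+\|w\|_2).\qquad∎$$

**Lemma 4.3.** *There are a family $z\simeq x$ and self-adjoint operators $\mathcal A_k$, annihilating constants, such that*
$$U_k=z_k/\delta_k+\mathcal A_kz_k.\tag{4.5}$$
*For $p\ge2$ and $\mathbb EF=0$,*
$$\mathbb E[F^{\langle p-1\rangle}\mathcal A_kF]\ge\gamma(p)\,\mathbb E|F|^p,\tag{4.6}$$
*where $\gamma$ is a positive continuous function determined by $\ell$ and $V$.*

*Proof.* Let $\mathcal L^\circ$ be the generator of an isolated link of capacity $C_k$ offered traffic $\rho_k$. Restricted to functions vanishing at $C_k$, the operator $1-\mathcal L^\circ$ is self-adjoint with respect to $\pi_k$, with eigenvalues $\theta_i\ge1$. Expand $\rho_kJ_k=\sum_ih_i$ in its orthogonal eigenfunctions. There are at most $V$ terms, and $|h_i|\le M$. Regard $h_i$ as a function of $N_k$, and put $F_{ki}=(\theta_i-\mathcal L)^{-1}U_k$.

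Then $[F_{ki}]\le\|U_k\|$. With $P_t=e^{t\mathcal L}$ we also have
$$\mathcal E^k(F_{ki})\le\int_0^\infty\mathcal E^k(P_tU_k)\,dt\le M\sum_{r\ni k}\nu_r\sum_{j\in r-k}\int_0^\infty\mathcal E^k(P_tx_j)\,dt.$$
Since $\int_0^\infty\mathcal E(P_tx_j)\,dt\le\|x_j\|^2$, inequality (3.2) gives
$$\sum_{k,i}\mathcal E^k(F_{ki})\le M\varepsilon\sum_j\|x_j\|^2.\tag{4.7}$$

The product rule gives, on $\Omega_k$,
$$(1-\mathcal L)(h_iF_{ki})=h_iU_k-(R_k-\rho_k)\big[h_i(N_k+1)-h_i(N_k)\big]F_{ki}-\Gamma_{ki}.$$
Here $\Gamma_{ki}$ is the sum, over transitions, of the rate times the product of the increments of $h_i$ and $F_{ki}$. Only routes through $k$ contribute, with total rate at most $2V$. So $\|\Gamma_{ki}\|^2\le M\mathcal E^k(F_{ki})$. Sum over $i$ and apply $\mathcal K_k$. By Lemma 4.2, Lemma 3.3(i) and (4.7),
$$v_k\simeq\sum_ih_iF_{ki}.$$
Next apply $q_k^{-1}\mathbb E_k$, and use the identity
$$\mathbb E_k(hF)-(\pi_kh)F=\mathbb E_k[h(F-\mathbb E_kF)]+(\mathbb E_kh)(\mathbb E_kF-F)+(\mathbb E_kh-\pi_kh)F.$$
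By (3.5), (4.7) and Lemma 3.3(i), we obtain $x\simeq z$, where
$$z_k=\omega(-\mathcal L)U_k,\qquad\omega(s)=q_k^{-1}\sum_i\frac{\pi_kh_i}{\theta_i+s}.$$

To calculate $\omega$, drop the suffix $k$. Let $\mathcal L'$ and $\pi'$ be the generator and stationary law of the isolated link with $C-1$ circuits. Then $\omega(s)=\pi'\psi$, where $\psi=\sum_ih_i/(\theta_i+s)$ solves
$$(1+s-\mathcal L')\psi=\rho\,[1-\psi(C-1)]\,J.$$
Average this equation under $\pi'$, and also solve it for $\psi(C-1)$ using the eigenvalues $\sigma_i\ge0$ of $-\mathcal L'$. The result is
$$\frac1{\omega(s)}=\frac{1+s}{\rho[1-\psi(C-1)]E(\rho,C-1)}=\frac{1+s}{E(\rho,C-1)}\Big(\frac1\rho+\sum_i\frac{b_i}{1+\sigma_i+s}\Big),$$
with spectral weights $b_i\ge0$. At $s=0$ the recursion for Erlang's formula shows that $\psi(m)=E(\rho,C)/E(\rho,m)$ for $m<C$. Hence $\omega(0)=\delta_k$. Therefore (4.5) holds with
$$\mathcal A_k=\frac{-\mathcal L}{\rho E(\rho,C-1)}+\sum_ib_i'(1-Q_i),\qquad Q_i=(1+\sigma_i)(1+\sigma_i-\mathcal L)^{-1},$$
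for some $b_i'\ge0$.

Each $Q_i$ contracts $L^p(\pi)$, so the sum contributes a non-negative amount to (4.6). The elementary Stroock–Varopoulos inequality and Lemma 3.1 give
$$\mathcal E(F^{\langle p-1\rangle},F)\ge\frac{4(p-1)}{p^2}\,\mathcal E(F^{\langle p/2\rangle})\ge\frac{2(p-1)}{p^2}\operatorname{Var}F^{\langle p/2\rangle}.$$
Let $F'$ be an independent copy of $F$. Since $|s^{\langle p/2\rangle}-t^{\langle p/2\rangle}|^2\ge2^{2-p}|s-t|^p$, the last variance is at least $2^{1-p}\mathbb E|F-F'|^p\ge2^{1-p}\mathbb E|F|^p$. As $\rho\le M$, this proves (4.6). ∎

Call a finite $p\ge2$ *admissible* if $\mu(p)<\kappa+\gamma(p)$. By Lemma 2.1, every $p\in[2,p^*)$ is admissible. If $p^*$ is finite then, by continuity, so is every $p$ in a neighbourhood of $p^*$. Constants may now depend also on $\delta$ and $p$.

**Theorem 4.4.** *If $p$ is admissible and $\varepsilon\le\varepsilon_0(\ell,\delta,V,p)$, then*
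$$\|Bc^*-\bar w\|_p\le M\varepsilon^{1/(2p)}(\|c^*\|_p+\|w\|_p).$$

*Proof.* Put $\Delta=\eta^{2/p}(\|u\|_p+\|w\|_p)$. By Lemma 4.3,
$$(Bz)_k+\mathcal A_kz_k\simeq\bar w_k.\tag{4.8}$$
Let $z'=z-\mathbb Ez$. Subtract expectations in (4.8), multiply by $y_k(z_k')^{\langle p-1\rangle}$, sum and take expectations. From (2.2), (4.6) and (4.2),
$$(\kappa-\mu(p)+\gamma(p))\|z'\|_p\le M\Delta.$$
By (4.1) and Lemma 3.3, $\mathbb Ez\simeq\mathbb Ex\simeq c^*$. Hence $\|x-c^*\|_p\le M\Delta$. Lemmas 4.1 and 4.2 now give
$$\|u\|_p\le M(\|w\|_p+\|c^*\|_p+\Delta).$$
For small $\varepsilon$ the multiple of $\|u\|_p$ on the right can be absorbed. Thus $\Delta\le M\eta^{2/p}(\|c^*\|_p+\|w\|_p)$. Taking expectations in (4.8) completes the proof. ∎

**Theorem 4.5.** *Let $2\le p<p^*$. There are $\varepsilon_0>0$ and $M$, depending only on $\ell,\delta,V,p$, such that every network satisfying (1.4) with $\varepsilon\le\varepsilon_0$ has*
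$$\|c^*\|_p\le M\|w\|_p,\qquad\max_k|c_k^*|\le MK^{1/p}\max_r|w_r|.$$
*The iterates of Theorem 2.2 satisfy $\|c^{(m)}-c^*\|_p\le M(\theta^m+\varepsilon^{1/(2p)})\|w\|_p$.*

*Proof.* Apply Theorem 2.2(i) to $c^*-c$, and use Theorem 4.4. Since $\|c\|_p\le M\|w\|_p$, for small $\varepsilon$ we obtain $\|c^*-c\|_p\le M\varepsilon^{1/(2p)}\|w\|_p$. This gives the first and last assertions. The second follows from the first, because $y_k\ge M^{-1}$ and $\sum_r\lambda_r\le KV$. ∎

## 5. A layered network attaining the exponent

Suppose that $(\ell-1)\delta>1$, and fix a capacity $C\ge1$. Let $a,b,g$ attain the minimum in (1.3), so that $H=g^{p^*}$. Define $\tau\in(0,1)$ by $\tau/(1-\tau)=aH/b$. Choose $\rho$ so that $\rho[E(\rho,C-1)-E(\rho,C)]=\delta$, and put $q=1-E(\rho,C)$ and $y=\rho q$.

For large integers $L$ and $D$, take levels $i=0,\dots,D$. Level $i$ consists of $K_i=\lceil LH^i\rceil$ links of capacity $C$. Put $y^{(i)}=yLH^i/K_i$, so that $y(1-1/L)\le y^{(i)}\le y$. The routes, and their intended carried traffics $\lambda_r$, are as follows.

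- For $i<D$, every set of $a$ links from level $i$ and $b$ links from level $i+1$ is a route. These routes share equally a total traffic $\tau yLH^i/a$.
- Each link of level 0 has a single-link route carrying $(1-\tau)y^{(0)}$.
- Each link of level $D$ has a single-link route carrying $\tau y^{(D)}$.

A link of level $i$ then carries $y^{(i)}$. At an interior level, a fraction $\tau$ of this is shared with the next level and a fraction $1-\tau$ with the previous one. Thus $\delta-O(1/L)\le\delta_k\le\delta$, and any two links share traffic $O(1/L)$. The growth factor $H$ does not depend on $L$.

**Lemma 5.1.** *For all large $L$, uniformly in $D$, there are offered traffics for which $\mathbb En_r=\lambda_r$ for every $r$. They are invariant under permutations within levels, and satisfy (1.4) with $V=V_0(\ell,\delta,C)$ and $\varepsilon=O(1/L)$.*

*Proof.* Let $\Lambda=2q^{-\ell}$. Maximize $\sum_r\lambda_r\log\nu_r-\log G(\nu)$ over the box $\lambda_r\le\nu_r\le\Lambda\lambda_r$. Every point of the box satisfies (1.4) with $V_0=\max(C,2/y,\Lambda y)$ and $\varepsilon=O(1/L)$. The objective is strictly concave in $(\log\nu_r)$, so the maximizer is unique and inherits the symmetry.

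The partial derivative in $\log\nu_r$ is $\lambda_r-\mathbb En_r$, which is positive when $\nu_r=\lambda_r$. At the maximizer, therefore, $\mathbb En_r\le\lambda_r$ for all $r$, with equality unless $\nu_r=\Lambda\lambda_r$. In particular no link carries more than $y$, so $q_k\ge q$. By Lemma 3.3, $\mathbb EI_r\ge q^\ell-M\eta>1/\Lambda$ for large $L$. Thus $\nu_r=\Lambda\lambda_r$ would give $\mathbb En_r>\lambda_r$, which is impossible. ∎

Call two links adjacent if they share a route. Say that a rule for estimating prices has *range* $m$ if its estimate at link $k$ uses the revenues only of routes containing a link at distance less than $m$ from $k$. The rule may use complete knowledge of the topology, capacities and traffics. The iterate $c^{(m)}$ has range $m$.

**Theorem 5.2.** *Let $(\ell-1)\delta>1$, $p>p^*$, $C\ge1$ and $\varepsilon>0$. There are $\beta>0$ and networks with $K\to\infty$, having all capacities equal to $C$ and satisfying (1.4) with $V=V_0(\ell,\delta,C)$, for which the following hold.*

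(i) *If $w_r=1$ for all $r$, then $\min_kc_k^*\le-K^{1/p}$ and $\max_kc_k^*\ge K^{1/p}$.*

(ii) *Every rule $\hat c$ of range at most $\beta\log K$ has $\|\hat c-c^*\|_p\ge K^\beta$ for some revenues $w_r\in\{1,2\}$.*

*Proof.* Choose an admissible $p_1\in(p^*,p)$, and use the networks of Lemma 5.1. Constants below do not depend on $L$ or $D$. Identify a vector that is constant on levels with $(x_0,\dots,x_D)$. Since $K$ is of order $LH^D$, its norm $\|\cdot\|_{p_1}$ is equivalent to
$$\mathcal N(x)=\Big(\sum_i|\sigma^{D-i}x_i|^{p_1}\Big)^{1/p_1},\qquad\sigma=H^{-1/p_1}.$$
On such vectors $B$ differs by $O(1/L)$ from the operator $\bar B$ given by
$$\begin{aligned}(\bar Bx)_0&=\kappa x_0+\tau(ax_0+bx_1)+(1-\tau)x_0,\\(\bar Bx)_i&=\kappa x_i+\tau(ax_i+bx_{i+1})+(1-\tau)(ax_{i-1}+bx_i),\qquad0<i<D,\\(\bar Bx)_D&=\kappa x_D+\tau x_D+(1-\tau)(ax_{D-1}+bx_D).\end{aligned}$$

We treat two revenue vectors together. For $w\equiv1$, let $x=c^*-(\kappa+\ell)^{-1}$. For $w=w'$, the indicator of the single-link routes at level $D$, let $x=c^*$. In both cases $x$ is constant on levels, and Theorem 4.4 gives
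$$\bar Bx=s+\xi,\qquad\mathcal N(\xi)\le\zeta(1+\mathcal N(x)),\tag{5.1}$$
where $\zeta\to0$ as $L\to\infty$, uniformly in $D$. Here $s_i=0$ for $0<i<D$, and $0\le s_0\le1$. The last entry $s_D$ equals $\tau(\ell-1)/(\kappa+\ell)$ in the first case and $\tau$ in the second.

The last row of (5.1) gives $s_D\le M\mathcal N(x)+\mathcal N(\xi)$. For small $\zeta$, therefore,
$$\mathcal N(x)\ge M^{-1},\qquad\mathcal N(\xi)\le M\zeta\,\mathcal N(x).\tag{5.2}$$

The interior rows form a second-order recurrence. The definitions of $H$ and $\tau$ say that
$$\tau(\kappa+a-b/g)+(1-\tau)(\kappa+b-ag)=0,$$
so one characteristic root is $-1/g$. The product of the roots is $(1-\tau)a/(\tau b)=1/H$, so the other is $-g/H$. Since $2<p^*<p_1$,
$$g/H<1/g<\sigma.$$
The recurrence satisfied by $\sigma^{D-i}x_i$ thus has both roots strictly inside the unit disc. Solve it forwards from levels 0 and 1. Young's convolution inequality gives
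$$\mathcal N(x)\le M\big(\mathcal N(\xi)+\sigma^DX\big),\qquad X=|x_0|+|x_1|.$$
For small $\zeta$, this and (5.2) yield $M^{-1}\le\mathcal N(x)\le M\sigma^DX$. Consequently
$$X\ge H^{D/p_1}/M,\qquad|\xi_0|\le\sigma^{-D}\mathcal N(\xi)\le M\zeta X.$$

The first row of (5.1) is
$$(\kappa+\tau a+1-\tau)x_0+\tau bx_1=s_0+\xi_0,$$
and both coefficients on the left are positive. Fix $L$ large enough that $\zeta$ is as small as required and the overlap is at most $\varepsilon$. For large $D$ the right-hand side is a small multiple of $X$. Hence $x_0$ and $x_1$ have opposite signs, and
$$\min(|x_0|,|x_1|)\ge H^{D/p_1}/M.\tag{5.3}$$
Since $K\le MLH^D$ and $p_1<p$, part (i) follows on letting $D\to\infty$.

For (ii), compare the revenues $1$ and $1+w'$. A rule of range at most $D$ gives the same estimates at level 0 for both. The exact prices are linear in $w$, so by (5.3) they differ at level 0 by at least $H^{D/p_1}/M$. For one of the two revenue vectors, therefore,
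$$\|\hat c-c^*\|_p\ge H^{D(1/p_1-1/p)}/M.$$
Since $D/\log K\to1/\log H$, any sufficiently small $\beta>0$ will do. ∎

Theorems 4.5 and 5.2 establish (1.5). When $p^*=\infty$ only the upper bound requires proof.

## 6. Discussion

Theorem 5.2 holds also for the Erlang fixed-point approximation. With $\nu_r=\lambda_r/\prod_{k\in r}q_k$, the fixed point has the carried traffics prescribed in Section 5. The proof then applies to $c$, with $Bc=\bar w$ in place of Theorem 4.4. Hence the exponent in Theorem 2.2 is best possible. Taking $\ell=3$ and $\delta$ just above $\frac12$ shows that the size-independent bound in Theorem 4.1(ii) of [5] cannot be extended to any $d>1$.

Two boundary questions remain. We have not decided whether the bound $\|c\|_p\le M\|w\|_p$, or its exact counterpart, holds at $p=p^*$. Also, under (1.2) we have shown that the exponent in (1.5) is zero, but not that the exact prices are bounded uniformly in $K$. The interpolation (4.2) gives no small factor at $p=\infty$.
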